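\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v_2}}
\newcommand{\vb}{\overline{\mathbf{v}}}
\newcommand{\err}{\mathbf{error}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}

\begin{document}

\title[]{Hot Spots of the Fiedler vector: hidden information without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} We study the second adjacency eigenvector of the stochastic block model $G(n,p,q)$. For fixed $p,q$, DePavia and Steinerberger showed that its entries record how strongly each vertex is attached to its cluster. We prove an expansion with an asymptotically exact remainder that stays valid until the edges between the clusters disappear, far beyond the range of perturbation theory. It yields a necessary and sufficient condition for the original formula. We also find the sharp threshold, and the critical window, for the largest entry to sit at the most strongly attached vertex. This can happen even when the signs of the eigenvector fail to recover the clusters.
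\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.}
This paper determines how far the individual entries of the eigenvector used in spectral clustering can be trusted. Consider a random graph with two clusters of $n/2$ vertices, in which edges appear with probability $p$ inside a cluster and with probability $q<p$ across. Let $A$ be the adjacency matrix, let $\vv$ be the eigenvector of its second largest eigenvalue $\lambda_2$, and let $\g\in\{-1,1\}^n$ list the cluster labels. For fixed $p,q$ and $\varepsilon_0>0$, DePavia \& Steinerberger \cite{ds} proved that, with high probability,
\begin{equation}\label{old}
\vv=\frac{\g}{\sqrt n}+\frac{2}{(p-q)n^{3/2}}\left(A\g-\lambda_2\g\right)+\err,\qquad \|\err\|\lesssim n^{-1+\varepsilon_0}.
\end{equation}
Up to sign, the $i$-th entry of $A\g$ is the \textit{attachment} $d_i=\din_i-\dout_i$, where $\din_i$ and $\dout_i$ count the neighbors of $i$ inside and outside its cluster. Large entries of $\vv$ thus tend to mark strongly attached vertices. We let $p$ and $q$ depend on $n$ and ask when \eqref{old} is true, what replaces it when it is false, and whether the largest entry finds the best attached vertex.

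\subsection{The Main Idea.}
The two leading eigenvalues of $\E A$ differ by $nq$. In a connected graph this gap can be almost as small as $1/n$, and then $\vv$ is far from $\g/\sqrt n$. We therefore expand around the two cluster averages of $\vv$ and compute these separately.

\begin{quote}
\textit{An Informal Principle.} The shape of $\vv$ inside a cluster is decided by the degrees of the vertices, however small the gap is. The gap only decides how $\vv$ is divided between the clusters, and this can be read off from three edge counts.
\end{quote}

The difficulty is that the noise $A-\E A$ has norm of order $\sqrt{np}$, while its effect on the coupling between the clusters must be controlled to within $o(nq)$.

\subsection{The Hot Spots conjecture.}
Rauch's conjecture concerns the location of the extrema of the second Neumann eigenfunction of a domain; a proof for smooth simply connected planar domains was recently announced \cite{openai}. The discrete analogue proposed in \cite{ds} predicts that extreme entries of $\vv$ belong to vertices of unusually large attachment. It is established there for $99\%$ of the $\varepsilon n$ most extreme vertices. We consider its strongest form.

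\begin{quote}
\textit{The Exact Hot Spots Problem.} Is the maximum of $\vv$ attained at the vertex with the largest attachment in its cluster?
\end{quote}

\subsection{Related results.}
The entrywise approximation of $\vv$ by a multiple of $A\g$ is due to Abbe, Fan, Wang \& Zhong \cite{afwz}; see also \cite{ctp,ebw,ffhl,xie}. Applied to the span of the two leading eigenvectors, their theorem tolerates small $q$, but it leaves the rotation inside that span undetermined. The closest refinement of \eqref{old} is the second-order expansion of Xie \& Zhang \cite{xz}. In our model it requires $q\asymp p-q\asymp p$ and $np\ge n^c$, and in that range it already identifies the leading part of $\err$.

Small gaps were treated by O'Rourke, Vu \& Wang \cite{ovw}, Bhardwaj \& Vu \cite{bv} and, for Gaussian noise, Agterberg \cite{ag}. These results are informative only if the gap dominates the standard deviation of a matrix entry, here $nq\gg\sqrt p$. We need only $nq\gg 1/n$. Knowles \& Yin \cite{ky} describe the eigenvalues of nearly coinciding outliers of Wigner matrices, and the localization we find is a relative of Simon's `flea on the elephant' \cite{simon}. The size of the largest entries of Wigner eigenvectors is found in \cite{bbs,osman}. We know of no earlier threshold for the location of the largest entry of $\vv$.

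We borrow the Neumann series from \cite{ebw}, the leave-one-out method from \cite{afwz} and the reduction to a finite matrix from \cite{bn}. Extreme value limits for degrees go back to Bollob\'as \cite{bol}. The function $\Psi$ below is the concurrence probability of the H\"usler--Reiss law \cite{hr}, computed by Dombry, Ribatet \& Stoev \cite{drs}.

\section{Results}
\subsection{Stochastic Block Model.}
The clusters $V_+,V_-$ have $N=n/2$ vertices each and indicator vectors $\one_+,\one_-$, so $\g=\one_+-\one_-$. There are no loops. For a fixed $\kappa>0$ we assume
\begin{equation}\label{H}
0<q<p\le 1-\kappa,\qquad np\ge\kappa\log n,\qquad n^2q\to\infty. \tag{H}
\end{equation}
Conditions of the last two types are necessary for the graph to be connected with high probability (w.h.p., meaning with probability tending to 1). We set
$$ b=N(p-q),\qquad s^2=N\big(p(1-p)+q(1-q)\big),\qquad \theta=\frac bs,\qquad \gamma=\frac{\sqrt{p(1-p)}}{nq}.$$
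Thus $b$ and $s$ are essentially the mean and standard deviation of $d_i$, the number $\theta$ is the signal-to-noise ratio, and $\gamma$ is large when the gap is small. Let $E_\pm$ be the number of edges inside $V_\pm$ and $E_0$ the number of edges across. The variable
$$ Z_n=\frac{E_+-E_-}{N\sqrt{p(1-p)}}$$
converges in law to a standard Gaussian $Z$, whose distribution function is $\Phi$. For random quantities, $o(\cdot)$, $O(\cdot)$ and $\sim$ (ratio tending to 1) are meant in probability. The symbols $\lesssim$ and $\asymp$ hide deterministic constants.

\subsection{The Main Result.}
Let $\|\vv\|=1$. Averaging $\vv$ over each cluster produces a vector $\vb=\alpha\one_+-\beta\one_-$. We choose the sign of $\vv$ so that $\alpha\ge0$.

\begin{thm}[Hidden Information without a gap]\label{main}
Assume \eqref{H} and $\theta\to\infty$. Then w.h.p. $\lambda_2$ is simple and $\alpha,\beta>0$. We have
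\begin{equation}\label{expansion}
\vv=\frac{A\vb}{\lambda_2}+\mathbf r,\qquad \|\mathbf r\|\sim\frac{\sqrt2}{\theta^2},
\end{equation}
where the two coefficients satisfy $1-N(\alpha^2+\beta^2)\sim\theta^{-2}$ and
\begin{equation}\label{imbalance}
\frac\beta\alpha-\frac\alpha\beta\sim\frac{2(E_+-E_-)}{E_0}\sim4\gamma Z_n.
\end{equation}
If also $b/\log n\to\infty$, then w.h.p.
\begin{equation}\label{sup}
\|\vv-\vb\|_\infty\lesssim\frac1\theta\sqrt{\frac{\log n}{n}},\qquad
\|\mathbf r\|_\infty\lesssim\left(\frac1\theta+\frac{\log n}{b}\right)\frac1\theta\sqrt{\frac{\log n}{n}}.
\end{equation}
\end{thm}

\subsubsection{Local properties.} For $i\in V_+$ the main term equals $(\alpha\din_i-\beta\dout_i)/\lambda_2$. The eigenvector still counts neighbors, but the two kinds of neighbors now carry different weights. The fluctuations of this term have norm $\sim1/\theta$, so the remainder is always of lower order.

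\subsubsection{Global imbalance.} By \eqref{imbalance}, we have $\|\vv-\g/\sqrt n\|\to0$ exactly when $\gamma\to0$. If $\gamma\asymp1$, then $\alpha/\beta$ remains random in the limit. If $\gamma\to\infty$, almost all the mass of $\vv$ lies on the cluster with fewer edges.

\subsubsection{Hot spots.} The next result holds in all three regimes. In particular, it holds on a cluster whose average is smaller than the remainder bound in \eqref{sup}. Define $\Psi(\infty)=0$ and
$$\Psi(\tau)=\E\left[\frac{1}{\Phi(Z)+e^{\tau^2/2-\tau Z}\,\Phi(\tau-Z)}\right],\qquad 0\le\tau<\infty.$$
Then $\Psi(0)=1$, and $0<\Psi(\tau)<1$ for $0<\tau<\infty$.

\begin{thm}[Exact Hot Spots]\label{hot}
Assume \eqref{H}, $\theta\to\infty$, $b/\log n\to\infty$ and $\sqrt{2\log n}/\theta\to\tau\in[0,\infty]$. Then
$$\Prob\big(\vv\text{ attains its maximum at a vertex maximizing $d_i$ over }V_+\big)\to\Psi(\tau).$$
If $\tau=0$ and $k$ is fixed, then w.h.p. the $k$ largest entries of $\vv$ sit at the $k$ vertices of $V_+$ with the largest attachment, in the same order. The same statements hold for the smallest entries and $V_-$.
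\end{thm}

The threshold is therefore $\theta^2\gg\log n$, that is, $n(p-q)^2\gg p\log n$. Since $b\gtrsim\theta^2$, the hypothesis $b/\log n\to\infty$ is automatic above the threshold. It also follows from $\theta\to\infty$ when $np\ge\log^2n$.

\subsection{Some Implications.}
We first give the sharp form of \eqref{old}. As in \cite{ds}, rescale $\vv$ so that $\vv-\g/\sqrt n$ is orthogonal to $\g$, and define $\err$ by \eqref{old}. Let $\mathbf T$ be the middle term on the right-hand side of \eqref{old}. We call the expansion \textit{valid} if this rescaling is possible w.h.p. and $\|\err\|=o(\|\mathbf T\|)$.

\begin{corollary}\label{sharp}
Assume \eqref{H}. The expansion \eqref{old} is valid if and only if
$$\theta\to\infty\qquad\text{and}\qquad q\sqrt n/p\to\infty.$$
Moreover, whenever $\theta\to\infty$ and $\gamma\to0$,
$$\|\err\|^2\sim\frac{2}{\theta^4}+\left(\frac{p+q}{p-q}\right)^2\gamma^2Z_n^2.$$
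\end{corollary}

Our second consequence is that clustering by the signs of $\vv$ makes mistakes when the clusters are too well separated.

\begin{corollary}\label{signs}
Assume \eqref{H}, $\theta^2/\log n\to\infty$ and $n^2q\sqrt p\to c\in[0,\infty]$. Then
$$\Prob\big(\operatorname{sign}(\vv)=\g\big)\to\Prob\big(|Z|<c/8\big).$$
\end{corollary}

When $c=0$, some sign is wrong w.h.p., and yet the extreme entries are exactly the best attached vertices. This confirms, in a strong form, the proposal of \cite{ds} that extreme entries are the most reliable ones. We leave open the limiting probability in Theorem \ref{hot} when $\theta$ or $b/\log n$ stays bounded.

\section{Examples}
\subsection{Fixed parameters.} In the setting of \cite{ds}, Corollary \ref{sharp} gives the limit law
$$n^2\|\err\|^2\Rightarrow\frac{8\big(p(1-p)+q(1-q)\big)^2}{(p-q)^4}+\frac{p(1-p)(p+q)^2}{q^2(p-q)^2}Z^2.$$
Theorem \ref{main} also gives $\|\vv-\g/\sqrt n\|_\infty=O(\sqrt{\log n}/n)$, so the order $(\log n)/n$ conjectured in \cite{ds} is too large.

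\subsection{Barely connected clusters.} Let $p=n^{-1/2}$ and $q=n^{-a}$ with $1/2<a<2$. The expansion \eqref{old} is valid exactly for $a<1$. The vector $\vv$ is close to $\g/\sqrt n$ exactly for $a<5/4$. All its signs are correct w.h.p. exactly for $a<7/4$. Theorem \ref{main} and the exact hot spots property hold for every $a<2$.

\subsection{Barely distinguishable clusters.} Let $p,q=\frac12\pm\frac1\tau\sqrt{(\log n)/(2n)}$ with $0<\tau<1$. By \eqref{rough} below, all signs are correct w.h.p. Nevertheless the maximum misses the best attached vertex with limiting probability $1-\Psi(\tau)>0$.

\section{Proof of Theorem \ref{main}}
\subsection{Preliminaries.}
Put $L=\sqrt{2\log n}$. Note that $s^2\asymp np$, $b\lesssim s^2$ and $L\lesssim s$. A bound holds \textit{with overwhelming probability} (w.o.p.) if, for each fixed $J$, it holds with probability at least $1-n^{-J}$ for large $n$, with constants depending on $J$. Write
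$$A+pI=D+W,\qquad W=A-\E A.$$
The matrix $D$ has entries $p$ in its diagonal blocks and $q$ elsewhere. Thus $D\one=N(p+q)\one$ and $D\g=b\g$. Let $P$ be the orthogonal projection onto the span of $\one_+,\one_-$, and let $Q=I-P$. Then $DQ=0$ and $\vb=P\vv$.

By \cite[Theorem 5.2]{lr}, the event $\mathcal N=\{\|W\|\le C_0s\}$ holds w.o.p. when $np\ge\kappa\log n$. We also use the Bernstein and Efron--Stein inequalities and Talagrand's inequality \cite{blm}. The last one says that a convex 1-Lipschitz function of independent variables, each confined to an interval of length 1, deviates from its median by more than $y$ with probability at most $4e^{-y^2/4}$.

For complex $\zeta$ with $|\zeta|\ge2\|W\|$, let
$$G=G(\zeta)=(I-W/\zeta)^{-1}=\sum_{m\ge0}\zeta^{-m}W^m,\qquad \|G\|\le2.$$
Let $W_i$ be the $i$-th column of $W$. Let $W^{(S)}$ be $W$ with the rows and columns in $S$ set to zero, and let $G^{(i)}$ be defined like $G$ from $W^{(i)}$. Put $x=Gh$ and $x^{(i)}=G^{(i)}h$ for a vector $h$. Separating row $i$ in the equation $x=h+Wx/\zeta$ gives
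\begin{align}
x_j&=x^{(i)}_j+\zeta^{-1}(G^{(i)}W_i)_j\,x_i\qquad(j\ne i),\label{cav1}\\
(1-\omega_i)x_i&=h_i+\zeta^{-1}W_i^Tx^{(i)},\qquad \omega_i=\zeta^{-2}W_i^TG^{(i)}W_i.\label{cav2}
\end{align}
Here $|\omega_i|\le2\|W\|^2/|\zeta|^2\le1/2$. Off the coordinate $i$, the vector $x-x^{(i)}$ has norm at most $|x_i|$.

\subsection{Three Lemmas.}
All lemmas in this paper assume $0\le q<p\le1-\kappa$ and $np\ge\kappa\log n$. In particular, they allow $q=0$.

\begin{lemma}\label{moments}
We have $\|PWP\|=O(\sqrt p)=o(s)$ and
$$\|PW^2P-s^2P\|=o(s^2),\qquad\|PW^4P-2s^4P\|=o(s^4),\qquad\sum_{j\in V_\pm}(W\g)_j^2\sim Ns^2.$$
\end{lemma}
\begin{proof}
The first bound is Chebyshev's inequality. For the next two, polarization reduces us to $h^TW^mh$ with $h\in\{\one_+,\one_-,\g\}$ and $m\in\{2,4\}$. This is a sum over walks of length $m$. Only walks using each of their edges at least twice contribute to the mean. For $m=2$ these are the walks $iji$. For $m=4$ they are $ijiki$ and $ijkji$ with three distinct vertices, and the walks on a single edge, which contribute $O(ns^2)$. The variances in a row of $W$ add up to $s^2+O(1)$, so each of the three listed shapes contributes $(1+o(1))s^m\|h\|^2$.

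Two walks have nonzero covariance only if they share an edge and together use every edge at least twice. Their union then has $e\le m$ edges and at most $e+1$ vertices, and their covariance is $O(p^e)$. The variance is therefore $O(ns^{2m})$, which suffices. The last claim is the case $m=2$ with the middle vertex restricted to $V_\pm$.
\end{proof}

Consequently, uniformly over $h\neq0$ in the range of $P$,
\begin{equation}\label{norms}
\|QWh\|\sim s\|h\|,\qquad\|WQWh\|\sim\sqrt2s^2\|h\|,\qquad\|QWQWh\|\sim s^2\|h\|.
\end{equation}

The next lemma takes the place of a spectral gap. Let $\Gamma(\zeta)$ be the $2\times2$ matrix with entries $\Gamma_{\sigma\sigma'}=\one_\sigma^TG(\zeta)\one_{\sigma'}/N$, where $\sigma,\sigma'\in\{+,-\}$.

\begin{lemma}\label{key}
Let $\theta\to\infty$. Uniformly over real $\zeta\ge3b/4$,
$$\zeta\,\Gamma_{+-}=O\left(\sqrt q+\frac{nq}b\right),\qquad \zeta(\Gamma_{++}-\Gamma_{--})=\frac{2(E_+-E_-)}N+O\left(\frac{\sqrt p}\theta\right).$$
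\end{lemma}
\begin{proof}
\textit{The off-diagonal entry.} Write $W=W_{\rm in}+W_{\rm out}$, where $W_{\rm in}$ consists of the diagonal blocks, so that $\|W_{\rm in}\|\le\|W\|$. Let $x_\pm=(I-W_{\rm in}/\zeta)^{-1}\one_\pm$, a vector supported on $V_\pm$. Two applications of the resolvent identity give
$$N\zeta\,\Gamma_{+-}=x_+^TW_{\rm out}x_-+\zeta^{-1}(W_{\rm out}x_+)^TG\,(W_{\rm out}x_-).$$
For fixed vectors $f_\pm$ supported on $V_\pm$, second moments show that
$$\E|f_+^TW_{\rm out}f_-|\le\sqrt q\,\|f_+\|\|f_-\|,\qquad\E\|W_{\rm out}f_\pm\|\le\sqrt{nq}\,\|f_\pm\|.$$
Condition on $W_{\rm in}$, with $\|W_{\rm in}\|\le C_0s$, and apply these bounds to each term of $x_\pm=\sum_m\zeta^{-m}W_{\rm in}^m\one_\pm$. The suprema over $\zeta$ of $|x_+^TW_{\rm out}x_-|$ and of $\|W_{\rm out}x_\pm\|$ are then $O(n\sqrt q)$. This proves the first claim.

\textit{A fourth moment.} Fix a complex $\zeta$ with $|\zeta|=b/2$. Let $h=\one_\pm$ and $x=Gh$. We claim that
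$$m_4:=\E\,1_{\mathcal N}\|x\|_4^4\lesssim n.$$
On $\mathcal N$, equation \eqref{cav2} gives $|x_i|^4\lesssim1+b^{-4}|W_i^Tx^{(i)}|^4$. On the larger event $\mathcal N_i=\{\|W^{(i)}\|\le C_0s\}$ we have
$$\E\big[|W_i^Tx^{(i)}|^4\,\big|\,W^{(i)}\big]\lesssim p^2\|x^{(i)}\|^4+p\|x^{(i)}\|_4^4\lesssim s^4+p\|x^{(i)}\|_4^4.$$
By \eqref{cav1}, $\|x^{(i)}\|_4\le2\|x\|_4+1$ on $\mathcal N$. On $\mathcal N_i\setminus\mathcal N$ we use $\|x^{(i)}\|_4^4\lesssim n^2$, and we choose $C_0$ so that $\Prob(\mathcal N^c)\le n^{-10}$. Summing over $i$ yields $m_4\lesssim n+npb^{-4}(m_4+1)$. Since $npb^{-4}\to0$, the claim follows.

\textit{The diagonal entries.} For $h=\one_\pm$ define
$$F_\pm(\zeta)=\frac1N\left(\zeta\,h^T(G-I)h-h^TWh\right)=\frac1N\sum_{m\ge2}\zeta^{1-m}h^TW^mh$$
if $\|W\|\le C_0s+1$, and $F_\pm=0$ otherwise. Then $|F_\pm|\lesssim n$. Suppose $\mathcal N$ holds, flip the edge $ij$, and let $x'$ be the new value of $x$. By the resolvent identity, $\|x'-x\|\lesssim(|x_i|+|x_j|)/b$, and the change in $NF_\pm$ has modulus
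$$|x_i'x_j+x_j'x_i-2h_ih_j|\lesssim|x_ix_j-h_ih_j|+\frac{|x_i|^2+|x_j|^2}{b}.$$
Since $\|x-h\|\lesssim\sqrt n/\theta$, we have $\sum_{i,j}|x_ix_j-h_ih_j|^2\lesssim n^2/\theta^2$. Each edge variable has variance at most $p$, so the Efron--Stein inequality gives
$$\E|F_\pm-\E F_\pm|^2\lesssim\frac p{n^2}\left(\frac{n^2}{\theta^2}+\frac{nm_4}{b^2}\right)+pn^4\,\Prob(\mathcal N^c)\lesssim\frac p{\theta^2}.$$
Exchanging the clusters preserves the law of $W$, and hence $\E F_+=\E F_-$. Thus $\E|F_+-F_-|\lesssim\sqrt p/\theta$ at each point of the circle $|\zeta|=b/2$. By Cauchy's formula in the variable $1/\zeta$, the supremum of $|F_+-F_-|$ over $|\zeta|\ge3b/4$ is at most a constant times its average over that circle. Finally, $\one_+^TW\one_+-\one_-^TW\one_-=2(E_+-E_-)$.
\end{proof}

\begin{lemma}\label{powers}
Let $h$ be deterministic with $\|h\|_\infty\le1$, and let $\rho=C_1(s+L^2)$ with $C_1$ sufficiently large. Then w.o.p.
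$$\|W^mh\|_\infty\lesssim sL\rho^{m-1}\qquad\text{uniformly over all }m\ge1.$$
The same holds for $W^{(S)}$, for any deterministic set $S$.
\end{lemma}
\begin{proof}
Fix $\zeta$ with $|\zeta|=\rho$ and let $x=Gh$. Bernstein's inequality, conditionally on $W^{(i)}$, and \eqref{cav1} show that w.o.p., for all $i$,
$$|W_i^Tx^{(i)}|\lesssim L\sqrt p\,\|x^{(i)}\|+L^2\max_{j\ne i}|x^{(i)}_j|\lesssim sL+L^2\|x\|_\infty.$$
By \eqref{cav2}, with a constant that does not depend on $C_1$,
$$\rho\|x-h\|_\infty\lesssim sL+(L^2+s)(1+\|x-h\|_\infty).$$
For large $C_1$ this gives $\|x-h\|_\infty\lesssim sL/\rho$. We apply this at $n$ equally spaced points of the circle. Between consecutive points, $x$ changes by $\lesssim s/(\rho\sqrt n)$ in norm, so the bound holds on the whole circle. Cauchy's estimate for the coefficients of $x-h=\sum_{m\ge1}\zeta^{-m}W^mh$ finishes the proof. The argument for $W^{(S)}$ is identical.
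\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}
Let $z=\lambda_2+p$. By Weyl's inequality, $|z-b|\lesssim s$ on $\mathcal N$. We evaluate $G$ and $\Gamma$ at $z$; then $\|\Gamma-I\|\lesssim1/\theta$. The eigenvalue equation reads
\begin{equation}\label{rep}
\vv=Gh,\qquad h=D\vb/z.
\end{equation}

\textit{The coefficients.} For a vector $f$, let $\hat f\in\mathbb R^2$ consist of its two cluster averages. Averaging \eqref{rep} shows that $(\alpha,-\beta)$ lies in the kernel of
$$M=N\begin{pmatrix}p&q\\q&p\end{pmatrix}-z\Gamma^{-1}.$$
Since $n^2q\to\infty$, we have $\sqrt q=o(nq)$. The limit law of $Z_n$ has no atom at 0, so Lemma \ref{key} gives
$$M_{+-}=Nq+\frac{z\Gamma_{+-}}{\det\Gamma}\sim Nq,\qquad M_{++}-M_{--}=\frac{z(\Gamma_{++}-\Gamma_{--})}{\det\Gamma}\sim\frac{2(E_+-E_-)}N.$$
In particular, $M\ne0$ w.h.p. By \eqref{rep}, an eigenvector for $\lambda_2$ is determined by its cluster averages. Hence $M$ has rank one and $\lambda_2$ is simple.

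Let $f$ be the leading unit eigenvector of $A$. As $G$ is positive definite, $f^TG^{-1}f\ge2f^Ty-y^TGy$ for every $y$. Choosing $y$ constant on the clusters with $\hat y=\Gamma^{-1}\hat f$, we get
$$0<\lambda_1-\lambda_2=f^TDf-zf^TG^{-1}f\le N\hat f^TM\hat f.$$
So $M$ is positive semidefinite, and $M_{+-}>0$ forces all its entries to be positive. The equations $M_{++}\alpha=M_{+-}\beta$ and $M_{+-}\alpha=M_{--}\beta$ now show that $\alpha,\beta>0$ and
$$\frac\beta\alpha-\frac\alpha\beta=\frac{M_{++}-M_{--}}{M_{+-}}.$$
Since $E_0\sim N^2q$, this is \eqref{imbalance}.

\textit{The remainder.} We have $Q\vv=QW\vv/z$. Hence $\|Q\vv\|\lesssim1/\theta$ and
\begin{equation}\label{Qv}
Q\vv=\frac{QW\vb}z+\frac{QWQW\vb}{z^2}+O(\theta^{-3}).
\end{equation}
By \eqref{norms}, $1-N(\alpha^2+\beta^2)=\|Q\vv\|^2\sim\theta^{-2}$. Moreover,
$$\mathbf r=\frac{AQ\vv}{\lambda_2}=\frac{(W-pI)Q\vv}{\lambda_2}=\frac{WQW\vb}{b^2}+o(\theta^{-2}),$$
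and \eqref{expansion} follows from \eqref{norms}.

\textit{The entrywise bounds.} If $b/\log n\to\infty$, then $\rho=o(b)$. The vectors $h=G^{-1}\vv$ and $\vb-h=P(G-I)h$ are constant on the clusters, with entries $\lesssim n^{-1/2}$ and $\lesssim n^{-1/2}/\theta$, respectively. Since
$$Q\vv=\sum_{m\ge1}z^{-m}W^mh-(\vb-h),$$
Lemma \ref{powers} for $\one_\pm$ gives $\|Q\vv\|_\infty\lesssim L/(\theta\sqrt n)$ and $\|WQ\vv\|_\infty\lesssim sL\rho/(b\sqrt n)$. These imply \eqref{sup}.
\end{proof}

\subsection{Proof of Corollary \ref{sharp}}
\begin{proof}
Let $u=\g/\sqrt n$ and $w=\one/\sqrt n$. In the present normalization $\vv=u+e$ with $e\perp u$. We have $\mathbf T=(Au-\lambda_2u)/b$ and $\err=e-\mathbf T$. Since $\mathbf T\perp\vv$,
$$\langle\mathbf T,e\rangle=-\langle\mathbf T,u\rangle=\langle\err,u\rangle,\qquad\text{and so}\qquad\|\mathbf T\|^2\le(1+\|\mathbf T\|)\|\err\|.$$
Validity therefore forces $\|\mathbf T\|\to0$. By \eqref{norms}, which holds for any $\theta$, we have $\|\mathbf T\|\ge\|QWu\|/b\sim1/\theta$. Thus $\theta\to\infty$ is necessary, and we assume it from now on.

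Write $\vb=u+tw$. Theorem \ref{main} gives $|t|<1$ and
\begin{equation}\label{t}
\frac t{1-t^2}\sim-\gamma Z_n.
\end{equation}
Let $\xi=\langle w,Wu\rangle=\sqrt{p(1-p)}\,Z_n$. By \eqref{Qv} and Lemma \ref{moments}, $\langle Wu,Q\vv\rangle\sim s/\theta$. It follows that $z-b=\langle Wu,\vv\rangle=o(s)$, so $\mathbf T=(Wu-(z-b)u)/b$ has norm $\sim1/\theta$. The three orthogonal components of the error are
\begin{align*}
\langle\err,u\rangle&=\langle Wu,e\rangle/b=(1+o(1))\theta^{-2}+o(|t|),\\
\langle\err,w\rangle&=t-\xi/b,\\
Q\,\err&=\left(\frac1z-\frac1b\right)QWu+\frac{t\,QWw}z+\frac{QWQW\vb}{z^2}+O(\theta^{-3}).
\end{align*}
By \eqref{norms}, the last vector has norm $(1+o(1))\theta^{-2}+o(|t|)$. W.h.p. $t$ and $-\xi$ have the same sign, so $|t|\le|t-\xi/b|$. Therefore
$$\|\err\|^2\sim2\theta^{-4}+(t-\xi/b)^2.$$
Since $\xi/b=o(1/\theta)$, validity is equivalent to $\theta t\to0$ in probability. By \eqref{t}, this means $\theta\gamma\to0$, and $\theta\gamma\asymp(p-q)/(q\sqrt n)$. This proves the criterion. If $\gamma\to0$, then $t-\xi/b\sim-\gamma Z_n(1+nq/b)$, and $1+nq/b=(p+q)/(p-q)$.
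\end{proof}

\section{Proof of Theorem \ref{hot}}
\subsection{Preliminaries.}
In this section $\theta\to\infty$, $b/\log n\to\infty$ and $L/\theta\to\tau$. Then $\rho=o(b)$ and
$$\ell:=s/L\to\infty.$$
The number $\ell$ is the scale of the spacings between the largest attachments.

\textit{Tails.} For $i\in V_+$ let $X_i=(W\g)_i=d_i-\E d_i$. We list $V_+$ as $i_1,i_2,\dots$ in decreasing order of $X_i$, breaking ties by label. We use Feller's form of Cram\'er's theorem \cite{feller}. If $X$ is a sum of independent centered variables bounded by 1 and has variance $\sigma^2$, then for $1\le y=o(\sigma)$,
$$\Prob(X>y\sigma)=(1-\Phi(y))\exp\Big(y^2\sum_{\nu\ge1}c_\nu y^\nu\Big)\big(1+O(y/\sigma)\big),\qquad|c_\nu|\le(C/\sigma)^\nu,$$
where $C$ is absolute. For $X_i$ we have $\sigma\sim s\gg L$. On $L/4\le y\le2L$ the tail is thus $e^{-\psi(y)+o(1)}$, with $\psi(y)\sim y^2/2$ and $\psi'(y)\sim y$. Define $a_n\sim sL$ by $\psi(a_n/\sigma)=\log N$. Then, for fixed $y\in\mathbb R$ and all $j\ge0$,
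\begin{equation}\label{tails}
N\,\Prob(X_i>a_n+y\ell)\to e^{-y},\qquad N\,\Prob(X_i>a_n-j\ell)\lesssim e^{2j}.
\end{equation}
(The second bound is trivial for $j>\log n$.)

\textit{Sampling.} For $S\subset V_+$ of bounded size, let $Q_S$ be the orthogonal projection onto the vectors that vanish on $S$ and sum to zero on each cluster. For such a vector $f$ and $i\in S$, the number $W_i^Tf$ is the sum of $f$ over the neighbors of $i$.

Condition on $W^{(S)}$ and on the numbers of neighbors of each $i\in S$ in $V_+\setminus S$ and in $V_-$. We write $\E^*$ for the conditional expectation. The neighborhoods are then independent uniform subsets of the given sizes. W.o.p. these sizes differ from $Np$ and $Nq$ by $\lesssim sL=o(np)$, while $W^{(S)}$ has norm at most $C_0s$ and satisfies Lemma \ref{powers}. We only consider such conditionings.

We need two facts about the sum of a sample drawn without replacement from a centered population. First, the expectation of a convex function of this sum can only increase if the sample is drawn with replacement \cite[Theorem 4]{hoeffding}. Hence
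\begin{equation}\label{sampling}
\E^*(W_i^Tf)^2\lesssim p\|f\|^2,\qquad\text{and}\qquad\E^*e^{W_i^Tf}\le e^{Cp\|f\|^2}\quad\text{if }\|f\|_\infty\le1.
\end{equation}
Second, the sum is asymptotically Gaussian if all entries of the population are negligible compared to the standard deviation of the sum \cite{hajek}.

\subsection{Two Lemmas.}
For $i\in V_+$ and $m\ge1$, put
$$R_{i,m}=W_i^TQ_{\{i\}}(W^{(i)})^m\g,\qquad \overline R_i=\sum_{m\ge1}(2/b)^m|R_{i,m}|.$$

\begin{lemma}\label{poisson}
Let $\chi_1>\chi_2>\dots$ be a Poisson process with intensity $e^{-y}dy$, and let $Y_1,Y_2,\dots$ be standard Gaussians, independent of it and of each other.
\begin{enumerate}
\item[(a)] For fixed $k$, $\big((X_{i_j}-a_n)/\ell,\ R_{i_j,1}/s^2\big)_{j\le k}\Rightarrow(\chi_j,Y_j)_{j\le k}$.
\item[(b)] For fixed $j$, $\sum_{m\ge2}(2/b)^m|R_{i_j,m}|=o(s/\theta)$.
\item[(c)] Let $\tau<\infty$ and $J\in\mathbb N$. The probability that some $i\in V_+$ satisfies both $a_n-X_i\ge J\ell$ and $\overline R_i\ge(a_n-X_i)/2$ is at most $C_\tau e^{-J}+o(1)$.
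\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $S\subset V_+$ with $|S|=k$. For $i\in S$ let
$$X_i^S=\sum_{j\notin S}W_{ij}\g_j,\qquad R_i^S=W_i^Tf,\qquad f=Q_SW^{(S)}\g.$$
Clearly $|X_i-X_i^S|\le k=o(\ell)$. By Bernstein's inequality, w.o.p. the averages of $W^{(S)}\g$ over $V_\pm\setminus S$ are $\lesssim\sqrt pL$, and the sums of $W_i$ over these sets are $\lesssim sL$. So $R_i^S$ differs from $\sum_{j,l\notin S}W_{ij}W_{jl}\g_l$ by $\lesssim s\sqrt pL^2$. Replacing $S$ by $\{i\}$ in this double sum adds the terms with $j$ or $l$ in $S\setminus\{i\}$. These form boundedly many single sums, each $\lesssim sL$ by Bernstein's inequality. Hence, w.o.p.,
$$|R_{i,1}-R_i^S|\lesssim sL+s\sqrt pL^2=o(s^2).$$

The vector $f$ is independent of the rows in $S$. W.o.p. it satisfies $\|f\|_\infty\lesssim sL=o(s^2)$ and $\|f-W\g\|\lesssim sL$. By Lemma \ref{moments}, $\sum_{j\in V_\pm}f_j^2\sim Ns^2$. The conditional variance of $R_i^S$ is therefore
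$$\big(p(1-p)+q(1-q)+o(p)\big)Ns^2\sim s^4.$$
The variables $R_i^S/s^2$, $i\in S$, are conditionally independent, and by \cite{hajek} they are asymptotically standard Gaussian. (Along a subsequence on which one of the two samples has variance $o(s^4)$, that sample can be dropped.) The $X_i^S$ are independent and are fixed by the conditioning. The events excluded w.o.p. can be given probability $o(N^{-k})$. For intervals $I_i$ bounded below and arbitrary intervals $I_i'$, \eqref{tails} now gives
$$N^k\,\Prob\left(\frac{X_i-a_n}\ell\in I_i,\ \frac{R_{i,1}}{s^2}\in I_i'\ \text{ for all }i\in S\right)\to\prod_{i\in S}\Prob(Z\in I_i')\int_{I_i}e^{-y}dy.$$
Thus the factorial moments converge to those of the marked Poisson process, which proves (a).

(b) By \eqref{sampling}, $\E^*\sum_{m\ge2}(2/b)^m|R_{i,m}|\lesssim s\sum_{m\ge2}(2C_0/\theta)^m\lesssim s/\theta^2$. Fix $J,\varepsilon>0$. By \eqref{tails} and Markov's inequality, the expected number of $i$ for which $X_i>a_n-J\ell$ and this sum exceeds $\varepsilon s/\theta$ tends to 0. Now let $J\to\infty$ and use (a).

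(c) Let $f_m=6\ell^{-1}(4/b)^mQ_{\{i\}}(W^{(i)})^m\g$. Uniformly in $m$, we have $p\|f_m\|^2\lesssim L^2/\theta^2$, which is bounded, and Lemma \ref{powers} gives $\|f_m\|_\infty\lesssim L^2/b\to0$. By convexity and \eqref{sampling},
$$\E^*e^{6\overline R_i/\ell}\le\sum_{m\ge1}2^{-m}\,\E^*e^{|W_i^Tf_m|}\le C_\tau.$$
Splitting according to $j\ell\le a_n-X_i<(j+1)\ell$ and using \eqref{tails}, we bound the probability in question by a constant times $\sum_{j\ge J}e^{2j}e^{-3j}$, plus $o(1)$.
\end{proof}

\begin{lemma}\label{profile}
Let $z\sim b$ be any real random variable and let $x=G(z)\g$. There are random $z'\sim b$ and $\mu\sim1$ such that, uniformly over $i\in V_+$,
$$z'x_i=z+\mu X_i+\sum_{m\ge1}z^{-m}R_{i,m}+o(\ell+s/\theta).$$
\end{lemma}
\begin{proof}
Let $B=1+L/\theta$, so that $B\ell=\ell+s/\theta$. Lemma \ref{powers} gives $\|x\|_\infty\lesssim B$. By \eqref{cav2},
$$z(1-\omega_i)x_i=z+W_i^Tx^{(i)}.$$

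\textit{The left-hand side.} Fix $\zeta\in[b/2,2b]$ and condition on $W^{(i)}$. The function $\|(G^{(i)})^{1/2}W_i\|$ of $W_i$ is convex and $\sqrt2$-Lipschitz, and its second moment is $\lesssim s^2$. By Talagrand's inequality, $W_i^TG^{(i)}W_i$ is w.o.p. within $\lesssim sL$ of its conditional mean.

Let $\Sigma$ be the diagonal matrix with entries $p(1-p)$ on $V_+$ and $q(1-q)$ on $V_-$. The conditional mean is $\operatorname{tr}(\Sigma G^{(i)})-p(1-p)$. This differs from $\operatorname{tr}(\Sigma G)$ by $\lesssim1$, because $G-G^{(i)}$ has rank at most 2 and bounded norm. We apply the estimate at $n$ equally spaced values of $\zeta$; between them, both $W_i^TG^{(i)}W_i$ and $\operatorname{tr}(\Sigma G)$ change by $\lesssim1$. It therefore holds at $\zeta=z$. With $\omega=z^{-2}\operatorname{tr}(\Sigma G)\lesssim\theta^{-2}$, we obtain
$$z|\omega_i-\omega||x_i|\lesssim BsL/b=o(B\ell).$$
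We set $z'=z(1-\omega)$.

\textit{The right-hand side.} Let $\mu_\pm^{(i)}$ be the averages of $x^{(i)}$ over $V_\pm\setminus\{i\}$. Since $Q_{\{i\}}\g=0$,
$$W_i^Tx^{(i)}=\sum_{m\ge1}z^{-m}R_{i,m}+\mu_+^{(i)}W_i^T\one_++\mu_-^{(i)}W_i^T\one_-.$$
By \eqref{cav1}, the $\mu_\pm^{(i)}$ are within $\lesssim B/\sqrt n$ of the cluster averages $\mu_\pm$ of $x$. We have $\mu_+\sim1$, and Lemma \ref{key} gives $\mu_++\mu_-=\Gamma_{++}-\Gamma_{--}=O(\sqrt p/b)=O(n^{-1/2})$. As $|W_i^T\one_\pm|\lesssim sL$, the last two terms add up to $\mu_+X_i+O(BsL/\sqrt n)$. This error is $o(B\ell)$, and we take $\mu=\mu_+$.
\end{proof}

\subsection{Proof of the Theorem}
\begin{proof}
\textit{Step 1: the extremes of $x$ on $V_+$.} In the notation of Lemma \ref{profile}, let $U_i=(z'x_i-z-\mu a_n)/\ell$. Since $s^2/(b\ell)=L/\theta$, Lemmas \ref{poisson} and \ref{profile} give, for fixed $j$,
$$U_{i_j}=\frac{X_{i_j}-a_n}\ell+\frac L\theta\,\frac{R_{i_j,1}}{s^2}+o\left(1+\frac L\theta\right).$$
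By Lemma \ref{poisson}(a), w.h.p. $i_1$ is the only maximizer of $d_i$ on $V_+$.

If $\tau=\infty$, then $(\theta U_{i_j}/L)_{j\le k}\Rightarrow(Y_j)_{j\le k}$. So $i_1$ maximizes $x$ on $V_+$ with probability at most $1/k+o(1)$, for every $k$.

If $\tau<\infty$, then $(U_{i_j})_{j\le k}\Rightarrow(\chi_j+\tau Y_j)_{j\le k}$. By Lemma \ref{poisson}(c), outside an event of probability $C_\tau e^{-J}+o(1)$, every $i$ with $X_i\le a_n-J\ell$ has $U_i\le-J/4$. The number of remaining vertices is tight. Hence the largest values of $U$, together with their ranks $j$, converge in law to those of $(\chi_j+\tau Y_j)_{j\ge1}$.

A point $(\chi,Y)$ of the limiting process maximizes both $\chi$ and $\chi+\tau Y$ exactly when there is no point $(\chi',Y')$ with $\chi'>\chi$ or $\chi'+\tau Y'>\chi+\tau Y$. This region has intensity $e^{-\chi}H(Y)$, where
$$H(y)=\E\max\big(1,e^{\tau(Z-y)}\big)=\Phi(y)+e^{\tau^2/2-\tau y}\Phi(\tau-y).$$
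By the Mecke formula, the probability that $i_1$ maximizes $x$ on $V_+$ tends to
$$\E\int_{\mathbb R}e^{-\chi}\exp\big(-e^{-\chi}H(Z)\big)\,d\chi=\E\frac1{H(Z)}=\Psi(\tau).$$
If $\tau=0$, the $k$ largest entries of $x$ on $V_+$ are w.h.p. at $i_1,\dots,i_k$, in this order. Their spacings, multiplied by $b/\ell$, converge in law to the positive variables $\chi_j-\chi_{j+1}$. All conclusions of this step survive a uniform perturbation of $x$ of size $o(\ell/b)$.

By passing to subsequences, it remains to treat the following two cases.

\medskip
\textit{Step 2: the case $\gamma\le(\log n)^{-2}$.} Take $z=\lambda_2+p$. By \eqref{rep} and \eqref{t}, $\vv$ is a positive multiple of
$$G(\g+\delta\one)=(1+\delta)x+2\delta\,G\one_-,\qquad\delta=t\,\frac{p+q}{p-q}=O\left(\gamma+\frac{\sqrt p}b\right)=o(L^{-2}).$$
By Lemma \ref{powers}, the entries of $G\one_-$ on $V_+$ are $\lesssim L/\theta=L^2\ell/b$. So Step 1 applies to $\vv$ on $V_+$. This settles $\tau=\infty$. For $\tau<\infty$, Lemma \ref{powers} and Bernstein's inequality give
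\begin{equation}\label{rough}
\|G(\g+\delta\one)-\g-W\g/b\|_\infty=o(1),\qquad\|W\g\|_\infty/b\le\tau+o(1).
\end{equation}
The largest entries on $V_+$ thus tend to $1+\tau$, while those on $V_-$ are at most $-1+\tau+o(1)$. The largest entries overall therefore lie in $V_+$. The statements for $V_-$ follow by symmetry.

\medskip
\textit{Step 3: the case $\gamma>(\log n)^{-2}$.} Here one cluster may carry very little mass, and we use the positivity of the adjacency matrix to control $\vv$ there. We have $nq\le\sqrt p\log^2n$. Hence $q=o(p)$, $b\sim Np$, $\theta^2\asymp b$ and $\tau=0$.

Let $K=\lceil\log n\rceil$ and $\Delta=\max_i\dout_i$. If $nq\le n^{-1/4}$, a union bound gives $\Delta\le4$ w.h.p. Otherwise $np\ge\sqrt n/\log^4n$, so $\ell\ge n^{1/5}$, while $\Delta\lesssim\log^2n$ w.h.p. In both cases
\begin{equation}\label{Delta}
\Delta+Knq=o(\ell),\qquad K\Delta=o(b).
\end{equation}

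\textit{The separate clusters.} Write $A=A_{\rm in}+A_{\rm out}$, where $A_{\rm in}$ consists of the diagonal blocks and is the adjacency matrix of $G(n,p,0)$. The parameters $b,s,\ell$ of that model are asymptotic to ours. Let $\lambda_\pm\sim b$ be the leading eigenvalues of the two blocks; all other eigenvalues of $A_{\rm in}$ are $\lesssim s$ in modulus. As in \eqref{rep}, the leading eigenvectors are
$$\phi_\pm=\big(I-W_{\rm in}/(\lambda_\pm+p)\big)^{-1}\one_\pm,$$
and $\|\phi_\pm-\one_\pm\|_\infty=o(1)$ by Lemma \ref{powers}. Step 1, with $q=0$, shows that w.h.p. the $k+1$ largest entries of $\phi_\pm$ are ordered like the $k+1$ largest values of $\din_i$ on $V_\pm$. Their spacings are of order $\ell/b$ and $\ell$, respectively. Since $\Delta=o(\ell)$, this is also the order of the largest attachments. It remains to transfer the order from $\phi_\pm$ to $\vv$.

\textit{The crossing edges.} The variables $\lambda_\pm$ have the same law, so Talagrand's inequality gives $\lambda_+-\lambda_-=O(1)$. Weyl's inequality gives $|\lambda_2-\min(\lambda_+,\lambda_-)|\le\|A_{\rm out}\|\le\Delta$. By \eqref{Delta}, $(\lambda_\pm/\lambda_2)^m\sim1$ uniformly over $m\le K$. As $A_{\rm in}$ has nonnegative entries, comparing $\one_\pm$ with $\phi_\pm$ shows that w.h.p., entrywise,
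\begin{equation}\label{positive}
(A_{\rm in}/\lambda_\pm)^m\one_\pm\le2\quad\text{and}\quad(A_{\rm in}/\lambda_2)^m\one\le2\qquad(m\le K).
\end{equation}
Iterating $\lambda_2\vv=A_{\rm in}\vv+A_{\rm out}\vv$ gives
\begin{equation}\label{iterate}
\vv=\alpha'\phi_+-\beta'\phi_-+\frac1{\lambda_2}\sum_{m=0}^{K-1}\left(\frac{A_{\rm in}}{\lambda_2}\right)^mA_{\rm out}\vv+O(n^{-10})
\end{equation}
for some scalars $\alpha',\beta'$. Indeed, the part of $(A_{\rm in}/\lambda_2)^K\vv$ orthogonal to $\phi_\pm$ has norm at most $(C/\theta)^K$. The sum is controlled by the nonnegative vector
$$f=\sum_{m=0}^{K-1}(A_{\rm in}/\lambda_2)^m\dout.$$
By \eqref{positive}, $\|f-\dout\|_\infty\lesssim K\|A_{\rm in}\dout\|_\infty/b$. W.h.p. all $\din_i$ are $\lesssim b$. Given such an $A_{\rm in}$, each entry of $A_{\rm in}\dout$ is binomial with mean $\lesssim bnq$. If $b\ge n^{1/10}$, we bound all entries by $\lesssim bnq+\log n$ w.h.p. If $b<n^{1/10}$, the means are at most $n^{-3/10}$, so w.h.p. all entries are at most 3. In both cases,
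\begin{equation}\label{f}
\|f\|_\infty=\Delta+O(Knq)+o(1)=o(\ell).
\end{equation}

By symmetry, it suffices to work on the event $\alpha\le\beta$ and to treat both clusters there. Then $\beta\asymp n^{-1/2}$, and $\|\vv-\vb\|_\infty=o(\beta)$ by \eqref{sup}. In particular, $\vv\sim-\beta$ uniformly on $V_-$, and $\vv\ge-o(\beta)$ on $V_+$.

\textit{The heavy cluster.} By \eqref{f}, the third term in \eqref{iterate} has entries $\lesssim\beta\|f\|_\infty/b=o(\beta\ell/b)$. Hence $\beta'\sim\beta$ and $-\vv/\beta'=\phi_-+o(\ell/b)$ uniformly on $V_-$. This proves the claim for the smallest entries.

\textit{The light cluster.} On $V_+$ we have $A_{\rm out}\vv=-(1+o(1))\beta\dout$ entrywise. By positivity, the third term in \eqref{iterate} equals $-(1+o(1))\beta f/b$ there. Replacing $\lambda_2$ by $\lambda_+$ changes $f$ by a factor $1+o(1)$. After this replacement, \eqref{positive} shows that each $f_i$, $i\in V_+$, has expectation at most $Knq$ given $A_{\rm in}$. So $f$ is $O(Knq)$ on average over $V_+$, and also at any vertex of $V_+$ chosen as a function of $A_{\rm in}$. By \eqref{imbalance}, $\beta/\alpha=O(1+\gamma)$, and therefore
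\begin{equation}\label{small}
\frac{\beta}{\alpha b}\,Knq=O\left(\frac{\sqrt p\log^3n}b\right)=o(\ell/b).
\end{equation}
Also $1/\alpha=O(n^{3/2})$, because $\gamma\le n$. Averaging \eqref{iterate} over $V_+$ now gives $\alpha'\sim\alpha$. Thus, uniformly on $V_+$,
\begin{equation}\label{light}
\frac{\vv}{\alpha'}=\phi_+-(1+o(1))\frac{\beta}{\alpha b}\,f+O(n^{-8}).
\end{equation}
The middle term can only lower an entry. By \eqref{small}, it is $o(\ell/b)$ at the positions of the $k$ largest entries of $\phi_+$, since these depend only on $A_{\rm in}$. These positions therefore carry the $k$ largest entries of $\vv$ on $V_+$, in the same order. These entries are positive, while $\vv<0$ on $V_-$.
\end{proof}

\subsection{Proof of Corollary \ref{signs}}
\begin{proof}
We again pass to subsequences, and we note that $n^2q\sqrt p\asymp np/\gamma$. In the case of Step 2 we have $c=\infty$, and all signs are correct w.h.p. by \eqref{rough}.

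In the case of Step 3, all signs on the heavy cluster are correct w.h.p. Let
$$\Lambda=b\min(\alpha/\beta,\beta/\alpha),$$
and let $f^*$ be the maximum of $f$ on the light cluster. By \eqref{light}, the smallest entry of $\g_i\vv(i)$ on that cluster is a positive multiple of
$$1+o(1)-(1+o(1))f^*/\Lambda.$$
If $\gamma$ is bounded, then $c=\infty$ and $1/\Lambda=O(1/b)$, so $f^*/\Lambda\to0$ by \eqref{f}. If $\gamma\to\infty$, then \eqref{imbalance} gives
$$\Lambda\sim\frac b{4\gamma|Z_n|}\sim\frac{n^2q\sqrt p}{8\sqrt{1-p}\,|Z_n|}.$$
Suppose first that $c=\infty$. If $nq\le n^{-1/4}$, then $f^*\le5$ w.h.p. Otherwise $n^2q\sqrt p\ge n^{1/4}$ and $f^*=O(\log^3n)$. In both cases $f^*/\Lambda\to0$.

Suppose now that $c<\infty$. Then $p\to0$, because $n^2q\to\infty$. Moreover $n(nq)^2=O(1/(np))\to0$. So w.h.p. there are crossing edges, and no two of them share a vertex. The proof of \eqref{f} gives $\|f-\dout\|_\infty\to0$, and hence $f^*\to1$. The probability that all signs are correct is therefore $\Prob(\Lambda>1)+o(1)$, which tends to $\Prob(|Z|<c/8)$.
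\end{proof}

\begin{thebibliography}{99}

\bibitem{afwz} E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, Ann. Statist. 48 (2020), p. 1452--1474.

\bibitem{ag} J. Agterberg, Statistical inference for linear functions of eigenvectors with small eigengaps, arXiv:2308.02480.

\bibitem{bbs} Z. Bao, T. Bucht and K. Schnelli, Order statistics for edge eigenvectors of Wigner matrices, arXiv:2606.17425.

\bibitem{bn} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227 (2011), p. 494--521.

\bibitem{bv} A. Bhardwaj and V. Vu, Matrix perturbation: Davis--Kahan in the infinity norm, arXiv:2304.00328.

\bibitem{bol} B. Bollob\'as, The distribution of the maximum degree of a random graph, Discrete Math. 32 (1980), p. 201--203.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

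\bibitem{ctp} J. Cape, M. Tang and C. Priebe, Signal-plus-noise matrix models: eigenvector deviations and fluctuations, Biometrika 106 (2019), p. 243--250.

\bibitem{ds} A. DePavia and S. Steinerberger, Spectral clustering revisited: information hidden in the Fiedler vector, arXiv:2003.09969.

\bibitem{drs} C. Dombry, M. Ribatet and S. Stoev, Probabilities of concurrent extremes, J. Amer. Statist. Assoc. 113 (2018), p. 1565--1582.

\bibitem{ebw} J. Eldridge, M. Belkin and Y. Wang, Unperturbed: spectral analysis beyond Davis--Kahan, arXiv:1706.06516.

\bibitem{ffhl} J. Fan, Y. Fan, X. Han and J. Lv, Asymptotic theory of eigenvectors for random matrices with diverging spikes, J. Amer. Statist. Assoc. 117 (2022), p. 996--1009.

\bibitem{feller} W. Feller, Generalization of a probability limit theorem of Cram\'er, Trans. Amer. Math. Soc. 54 (1943), p. 361--372.

\bibitem{hajek} J. H\'ajek, Limiting distributions in simple random sampling from a finite population, Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960), p. 361--374.

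\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), p. 13--30.

\bibitem{hr} J. H\"usler and R.-D. Reiss, Maxima of normal random vectors: between independence and complete dependence, Statist. Probab. Lett. 7 (1989), p. 283--286.

\bibitem{ky} A. Knowles and J. Yin, The outliers of a deformed Wigner matrix, Ann. Probab. 42 (2014), p. 1980--2031.

\bibitem{lr} J. Lei and A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. 43 (2015), p. 215--237.

\bibitem{openai} OpenAI, Strict hot spots and absence of interior critical points on smooth simply connected planar domains, preprint, 2026.

\bibitem{ovw} S. O'Rourke, V. Vu and K. Wang, Random perturbation of low rank matrices: improving classical bounds, Linear Algebra Appl. 540 (2018), p. 26--59.

\bibitem{osman} M. Osman, Precise delocalisation and Gumbel laws for eigenvectors of Wigner matrices, arXiv:2609.11630.

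\bibitem{simon} B. Simon, Semiclassical analysis of low lying eigenvalues IV. The flea on the elephant, J. Funct. Anal. 63 (1985), p. 123--136.

\bibitem{xie} F. Xie, Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals, arXiv:2106.09840.

\bibitem{xz} F. Xie and Y. Zhang, Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap, arXiv:2401.15033.

\end{thebibliography}
\end{document}
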